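# Packing Dynamic Programs with Arbitrarily Many Constraints: Algorithms and Matching Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Armbruster, Grandoni, Tinguely, and Wiese showed that a packing problem solved by a polynomial-size dynamic program (DP) still has a PTAS after adding $O(\log n/\log\log n)$ cardinality constraints. We study an arbitrary number $M$ of constraints. Let $N$ be the total size of the DP and the constraints.

For cardinality constraints with budgets at least $W$, we give a randomized $O(W^3M^{1/(W+1)})$-approximation in time $N^{O(W)}$ that violates no constraint. In particular, every packing DP with cardinality constraints has a polynomial-time $O(\sqrt M)$-approximation. For fixed $W$, the exponent of $M$ is optimal unless NP = ZPP, even when there is no DP. Under the Randomized Gap-ETH, the exponent of $N$ is optimal up to a constant factor.

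For arbitrary budget constraints, we obtain a randomized $(1+\varepsilon)$-approximation in time $N^{O(d)}$ that exceeds the budgets by a factor $O((1+M/\log N)^{1/d}\log^3M)$. Under the Randomized Gap-ETH, the factor $(M/\log N)^{1/d}$ requires time $N^{\Omega(d)}$, for every $M$ between $\omega(\log N)$ and a small fixed power of $N$.

## 1 Introduction

An instance of a packing problem consists of a set $I$ of $n$ items, profits $p(i)\ge0$, and a downward closed family $\mathcal F$ of feasible sets. The task is to find a most profitable set in $\mathcal F$. Many such problems are solved by a *packing DP*: in every state one makes a choice, collects some items, and recurses on one or more other states (see Section 2).

Armbruster, Grandoni, Tinguely, and Wiese [1] asked how many global constraints can be added to an arbitrary packing DP. A *budget constraint* $h$ requires $\sum_{i\in S}a_{i,h}\le b_h$, where $a_{i,h}\ge0$ and $b_h\ge1$ are integers. It is a *cardinality constraint* if all $a_{i,h}\in\{0,1\}$. Given $M\ge2$ constraints, let $\mathcal F^+$ consist of the sets in $\mathcal F$ that satisfy all of them. Let $\mathsf{OPT}^+$ be a most profitable such set, with profit $\mathsf{opt}^+$.

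The meta-algorithm of [1] is a PTAS for $O(\log n/\log\log n)$ cardinality constraints. The same paper rules out a PTAS for $\omega(\log n)$ constraints under the Gap-ETH. At the other extreme, Bamas, Li, and Rohwedder [2] handle polynomially many constraints in time $N^{O(d)}$, at the price of exceeding the budgets by a factor of about $N^{1/d}$. Here and below, $N$ is the encoding length of the DP together with the profits and constraints.

These results leave a wide gap. For $M=\log^2N$, for example, they neither give nor exclude a constant approximation. This suggests the following question:

*For an arbitrary number $M$ of constraints, which guarantee can be achieved for every packing DP, and in what time?*

**1.1 Our Results** An $\alpha$-approximation *with augmentation $\beta$* always returns a set $S\in\mathcal F$ with $\sum_{i\in S}a_{i,h}\le\beta b_h$ for all $h$, and its expected profit is at least $\mathsf{opt}^+/\alpha$. If no augmentation is mentioned, then $\beta=1$.

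For an integer $W\ge1$, we say that an instance has *width* $W$ if every constraint either is a cardinality constraint with $b_h\ge W$, or satisfies $a_{i,h}\le b_h/(W+1)$ for all $i$.

**Theorem 1.1.** *For every packing DP with $M$ constraints and width $W$, there is a randomized $O(W^3M^{1/(W+1)})$-approximation with running time $N^{O(W)}$.*

Cardinality constraints always have width 1, so they admit an $O(\sqrt M)$-approximation in polynomial time. For fixed $W$ and $\varepsilon>0$, the ratio $M^{1/(W+1)-\varepsilon}$ is impossible in polynomial time unless NP = ZPP. This holds already for $\mathcal F=2^I$ and cardinality constraints with budget $W$ [7]. Thus an arbitrary DP does not change the optimal exponent of the ratio.

With augmentation, we can keep almost the whole profit and drop the width assumption.

**Theorem 1.2.** *For every constant $\varepsilon>0$, every integer $d\ge1$, and every packing DP with $M$ budget constraints, there is a randomized $(1+\varepsilon)$-approximation with running time $N^{O(d)}$ and augmentation*
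$$O\big((1+M/\log N)^{1/d}\log^3M\big).$$

Our lower bound involves the same quantity $M/\log N$.

**Theorem 1.3.** *Assume the Randomized Gap-ETH. There is a constant $c>0$ such that the following holds for every sufficiently large integer $d$ and every polynomial-time computable function $\mu(N)=\omega(\log N)$. Let $\beta=(\mu(N)/\log N)^{1/d}$. For packing DPs with $\mu(N)$ cardinality constraints, no randomized algorithm with running time $O(N^{cd})$ is*

*(a) a 2-approximation with augmentation $\beta$, provided that $\mu(N)\le N^c$;*

*(b) a $\beta$-approximation with augmentation $\beta$, provided that $\mu(N)\le2^{\sqrt{c\log N}}$.*

*This holds even if all profits are 1 and all budgets are at least $\log N$.*

Theorems 1.2 and 1.3 match up to a constant factor in $d$ whenever $M/\log N\ge(\log M)^{\omega(1)}$ and $M\le N^c$. This includes the whole range $\log^{1.01}N\le M\le N^c$.

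**Corollary 1.4.** *Assume the Randomized Gap-ETH.*

*(a) For every polynomial-time computable $\mu(N)=\omega(\log N)$, packing DPs with at most $\mu(N)$ cardinality constraints have no polynomial-time $O(1)$-approximation with augmentation $O(1)$.*

*(b) For every sufficiently large fixed $W$, an $O(M^{1/(W+1)})$-approximation for cardinality constraints with budgets at least $W$ requires time $N^{\Omega(W)}$.*

Without a DP, the ratio in (b) is achievable in fixed polynomial time [14]. So the DP does have a cost, but it is paid in the running time.

Our hard instances use non-unary DPs and overlapping constraints. They therefore complement the hardness result of [1] for unary DPs and disjoint constraints, and do not subsume it. We do not close the gap between $\log n/\log\log n$ and $\log n$ that [1] leaves for the existence of a PTAS.

**1.2 Our Techniques** Sampling from a fractional solution of a DP can correlate all selected items. Following [2], we cut a solution recursively into pieces and use a linear program that remembers the current piece at $\kappa$ checkpoint depths. If each piece splits into $K$ pieces at the next checkpoint, then conditioning on one piece leaves an expected load of at most $\kappa K$ times each budget. Applied directly, this costs a small polynomial factor.

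To avoid this factor in Theorem 1.1, we choose the size of the last pieces according to how many constraints the items use. Suppose that all budgets are 1 and every item lies in about $m\le\sqrt M$ constraints. The optimum then has at most about $M/m$ items. Even without a DP, one would keep only a $1/m$ fraction of the sampled items. After such thinning, a piece with $m$ items contributes about one item, so correlation inside it is harmless. Hence $M/m^2$ pieces suffice, and the total loss is
$$m\cdot(M/m^2)^{O(1/\kappa)}=O(\sqrt M)$$
for a sufficiently large constant $\kappa$. For Theorem 1.2, we stop at pieces of total load $\log N/\log\log N$, which can be controlled by hashing and approximate counters.

*The lower bound.* We build a DP that guesses a truth assignment in $D$ parts $u_1,\dots,u_D$, although a state has room for only one part. After guessing $u_l$, it branches over all elements $x_l$ of a finite field and stores the single vector $x_1u_1+\dots+x_lu_l$. At the bottom, the DP claims values for some of the forgotten entries and subtracts them in reverse order. At the first false claim, all branches of one node use the same constraint. With true claims, they use different constraints. In this way the constraints give the DP access to $D$ times more information than its states can hold.

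**1.3 Applications** Our algorithms apply directly to exact packing DPs, such as those for common subsequences of two strings or independent sets in graphs of bounded treewidth.

They also combine with approximation algorithms, by the argument of [1, Section 1.3]. Suppose that one can list polynomially many packing DPs whose solutions are feasible. Suppose also that every feasible set has a subset with a $1/\alpha$ fraction of its profit that is a solution of one of these DPs. Subsets of $\mathsf{OPT}^+$ satisfy the added constraints, so Theorems 1.1 and 1.2 hold with an additional factor $\alpha$ in the ratio. Such reductions with constant $\alpha$ are reported in [1] for Maximum Independent Set of Rectangles and Weighted 2D-Knapsack, among others.

**1.4 Other related work** The closest algorithmic work is [2]. The balanced decomposition and the checkpoint relaxation below are adapted from it, and they go back to algorithms for Directed Steiner Tree (DST) such as [9]. For $M=N^{\Omega(1)}$, Theorem 1.2 is essentially contained in [2]; the dependence on $M/\log N$ is what is new. Combining [2] with standard thinning gives the ratio of Theorem 1.1 only up to a factor $N^{\varepsilon}$.

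Sampling followed by alteration is a standard method for packing integer programs [3]. Treating items that lie in many constraints separately is familiar from Set Packing [11]. Geometrically rounded counters in DPs appear in [12].

The closest lower bounds are the recent superpolylogarithmic hardness results for DST [4, 10, 16]. Hajiaghayi and Yun [10] exclude polynomial-time $n^{o(1)}$-approximations unless FPT = W[1]. They and Belgi [4] also prove lower bounds on the time–ratio trade-off of Charikar et al. [6]. Through the reduction in [2], such results already imply hardness for DPs with many constraints, and we claim nothing new about DST. The purpose of Theorem 1.3 is to obtain the trade-off as a function of $M/\log N$, all the way down to $M=\omega(\log N)$.

Our use of collisions among siblings is related to the integrality gap of Zosin and Khuller [15]. Storing many values in one register and later subtracting them is in the spirit of Ben-Or and Cleve [5].

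## 2 Formalization of Packing Dynamic Programs

We use the model of [1]. A DP has an acyclically ordered set of *states* with a *root*. Every non-base state has a set of *choices*. A choice selects a set of items and has a sequence of child states. A *derivation* of a state is a tree obtained by making a choice there and, recursively, in all resulting children.

In [1], the states and choices do not depend on the profits, and the DP is exact. Testing it with profits in $\{0,1\}$ gives the only property that we need:

> No derivation of the root selects an item twice, and $\mathcal F$ consists of the subsets of the sets selected by derivations of the root.

At a polynomial increase in size, we assume that every choice is either a *split*, with two children and no item, or *final*, with no children and at most one item. Base states get an empty final choice. We also assume that every state is reachable from the root, and that a state that can select an item can also select nothing. The derivations of the root then select exactly the sets in $\mathcal F$.

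The *load* of a set $S$ on constraint $h$ is $\ell_h(S)=\sum_{i\in S}a_{i,h}/b_h$. We delete all items $i$ with $\{i\}\notin\mathcal F^+$. Logarithms have base 2.

A *piece* is a derivation in which at most one leaf, the *hole*, is left without a choice. Its *type* consists of its top state and the state of its hole, if it has one. Let $\mathcal F(t)$ be the family of sets selected by pieces of type $t$. We add a dummy type whose family is $\{\emptyset\}$. The members of $\mathcal F(t)$ with at most one item can be computed bottom-up in polynomial time.

**Lemma 2.1.** *In polynomial time one can compute a set of rules $t\to(t_1,\dots,t_5)$ with the following properties.*

*(a) For every rule, any sets $S_j\in\mathcal F(t_j)$ are disjoint, and their union lies in $\mathcal F(t)$.*

*(b) For every $S\in\mathcal F(t)$ and all item weights $w\ge0$, there are a rule and a partition of $S$ into sets $S_j\in\mathcal F(t_j)$ such that, for each $j$, either $w(S_j)\le w(S)/2$ or $|S_j|\le1$.*

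*Proof.* The rules list all ways to assemble a piece of type $t$ from at most five pieces of given types and at most two splits. We pad them with the dummy type and include the trivial rule that keeps $t$ intact. Every piece extends to a derivation of the root, which gives (a).

For (b), the trivial rule suffices if $w(S)=0$. Otherwise, take a piece selecting $S$, and let $v$ be a deepest node whose subtree has weight more than $w(S)/2$. If $v$ carries a split, remove that split. If $v$ is final, make it a piece of its own. If there is a hole outside the subtree of $v$, also remove the split at the lowest common ancestor of $v$ and the hole.

At most five pieces remain, each with at most one hole. By the choice of $v$, each has weight at most $w(S)/2$ or consists of $v$ alone. ∎

A *decomposition of depth $L$* of a set $S\in\mathcal F(t)$ is obtained by applying rules recursively along the complete 5-ary tree of depth $L$. By Lemma 2.1, for any weights $w$ there is a decomposition in which every leaf set has weight at most $w(S)/2^L$ or has at most one item.

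Given nonnegative weight functions $w_1,\dots,w_\tau$, call a set *small* if it has at most one item or all its $\tau$ weights are at most 1. Define *nearly small* in the same way with the bound 6.

**Lemma 2.2.** *For every type $t$, one can construct in time $(\log N)^{O(\tau)}N^{O(1)}$ a DP whose derivations have polynomial size, select only nearly small sets of $\mathcal F(t)$, and include one for every small set of $\mathcal F(t)$.*

*Proof.* Let $L=\lceil\log n\rceil$, and add $1/n$ to every weight of every item. The allowed counter values are 0 and the numbers $(1+\frac1{L+1})^z/n\le6$ with integer $z\ge0$. There are $O(\log^2N)$ of them.

A state consists of a type, a depth, and $\tau$ counters. We start with type $t$ and any counter values. At depth less than $L$, we choose a rule and counters for the five children whose sums are at most the current counters. At depth $L$, we select a set of the current type that has at most one item and fits the counters. Every set selected by a derivation is therefore nearly small.

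A set with at most one item is also allowed directly at the start. For any other small set, take a decomposition of depth $L$ with at most one item per leaf. Assign counters from the bottom up, always rounding the required value up to an allowed one. The $L+1$ roundings lose a factor less than $e$. The modified weights of the set are at most 2, so all counters stay below $2e<6$. ∎

## 3 Algorithms for Arbitrarily Many Constraints

**3.1 A Sampling Procedure** Both algorithms start from the following lemma.

**Lemma 3.1.** *Let $\kappa,\lambda\ge1$ be integers, let $K=5^\lambda$, and fix $w_1,\dots,w_\tau$. In time $(NK)^{O(\kappa)}(\log N)^{O(\tau)}$ one can sample a set $S\in\mathcal F$, partitioned into blocks $S_v$ indexed by the leaves of the complete 5-ary tree of depth $\kappa\lambda$, such that:*

*(i) every block is nearly small;*

*(ii) $\mathbb E[p(S)]\ge p(S^*)$ for every $S^*\in\mathcal F^+$ that has a decomposition of depth $\kappa\lambda$ with small leaf sets;*

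*(iii) for every constraint $h$ and every nonempty set $U$ of leaves,*
$$\mathbb E\Big[\sum_{v\notin U}\ell_h(S_v)\ \Big|\ (S_v)_{v\in U}\Big]\le|U|\,\kappa K.$$

*Proof.* Call a node of the tree a *checkpoint* if its depth is divisible by $\lambda$. We build an expanded DP with states $(v,t,\pi)$. Here $v$ is a node, $t$ is its type, and $\pi$ lists the types of the checkpoints on the path from the root to $v$, including $v$ if it is a checkpoint. We start with the type of the derivations of the original root. At inner nodes, the choices are the rules for $t$. At leaves, we continue in a private copy of the DP of Lemma 2.2.

Introduce nonnegative variables $y(\sigma)$ and $y(\sigma,c)$ for all states $\sigma$ and choices $c$. We require $y(\sigma)=\sum_c y(\sigma,c)$. For the start state we require $y(\sigma)=1$. For every other state, $y(\sigma)$ must equal the total value of the choices that have $\sigma$ as a child, counted with multiplicity.

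For a checkpoint state $\sigma=(v,t,\pi)$, let $B(\sigma)$ consist of all states, including those in private copies, whose node lies in the subtree of $v$ and whose list extends $\pi$. These states can be reached only through $\sigma$. Writing $I(c)$ for the items selected by $c$, we require for every $h$ that
$$\sum_{\sigma'\in B(\sigma)}\sum_c y(\sigma',c)\,\ell_h(I(c))\le y(\sigma).\tag{3.1}$$
We maximize $\sum_{\sigma,c}y(\sigma,c)\,p(I(c))$. Every set $S^*$ as in (ii), including the empty set, gives a feasible solution of value $p(S^*)$.

Now sample a derivation by picking, at each visit to $\sigma$, the choice $c$ independently with probability $y(\sigma,c)/y(\sigma)$. By induction along the DP, the expected numbers of visits and choices equal the $y$-values. This gives (ii), and (i) follows from Lemma 2.2. A checkpoint state is visited at most once. So by (3.1), the derivation sampled from it has expected load at most 1 on each constraint.

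For (iii), consider the checkpoints whose subtrees contain no leaf of $U$, but whose preceding checkpoint has such a leaf in its subtree. There are at most $|U|\kappa K$ of them, and their subtrees partition the leaves outside $U$. Condition on all random choices made outside these subtrees. This fixes $(S_v)_{v\in U}$ and the states of these checkpoints, and each of their subtrees still has expected load at most 1. ∎

**3.2 Rounding without Augmentation**

*Proof of Theorem 1.1.* Put
$$\rho=M^{1/(W+1)},\qquad z=2(W+1),\qquad T=2z^2,\qquad\kappa=5(W+1).$$
Item $i$ is *large* for $h$ if $\ell_h(i)>1/T$. Call a set *safe* if, for every $h$, it contains at most $W$ large items and its other items have load at most $1/(W+1)$.

A safe set satisfies every constraint. This is clear when all item loads are at most $1/(W+1)$. The only other case is a cardinality constraint with budget exactly $W$, and there every item with positive load is large.

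Let $\deg(i)$ be the number of constraints for which $i$ is large. Then $\sum_{i\in\mathsf{OPT}^+}\deg(i)\le TM$. In particular, $\mathsf{OPT}^+$ has at most $T\rho$ items of degree greater than $\rho^W$. The best single item earns at least a $1/(T\rho)$ fraction of their profit.

Let $J=\lfloor\frac12\log\rho\rfloor$ and $m_j=\rho/2^j$, so that $m_j\ge\sqrt\rho$ for $j\le J$. Partition the remaining items into the classes
$$C_j=\{i:m_{j+1}^W<\deg(i)\le m_j^W\}\quad(0\le j<J),\qquad C_J=\{i:\deg(i)\le m_J^W\}.$$
We treat each class separately, after deleting all other items.

*Sampling.* We apply Lemma 3.1 with $\tau=1$ and the following parameters.

- For $j<J$, let $w_1(i)=1/m_j$ and $\lambda=\lceil(j+3)/5\rceil$. Since $T2^W\le2^{3(W+1)}$,
$$w_1(\mathsf{OPT}^+\cap C_j)\le\frac{TM}{m_{j+1}^W\,m_j}=T\,2^W2^{j(W+1)}\le2^{\kappa\lambda}.$$
Here $K\le10\cdot2^{j/2}$, and every sampled block has at most $6m_j$ items.

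- For $j=J$, let $w_1=\sum_h\ell_h$ and $\lambda=\lceil(2J+2)/5\rceil$. Then $w_1(\mathsf{OPT}^+)\le M\le2^{\kappa\lambda}$. Here $K\le10\cdot2^J$, and every sampled block has load at most 6 on each constraint.

In both cases, $\mathsf{OPT}^+\cap C_j$ has a decomposition with small leaf sets. Hence $\mathbb E[p(S)]\ge p(\mathsf{OPT}^+\cap C_j)$.

*Thinning.* Put $\Gamma=6+\kappa K$ and $q=1/(4T\Gamma m_j)$. Mark every item of $S$ independently with probability $q$. For $j=J$, let $S'$ be the set of marked items. For $j<J$, let $S'$ consist of those items that are the only marked item in their block. Since $6m_jq\le1/2$, every item of $S$ enters $S'$ with probability at least $q/2$.

We claim that, for every $h$ and all distinct items $i_1,\dots,i_k$,
$$\mathbb E\big[\ell_h(S'\setminus\{i_1,\dots,i_k\})\ \big|\ i_1,\dots,i_k\in S'\big]\le kq\Gamma.\tag{3.2}$$
Condition further on the set $U$ of leaves whose blocks contain these items, and on the contents of those blocks. The resulting event depends only on the blocks in $U$ and their marks. By Lemma 3.1(iii), the other blocks contribute at most $qk\kappa K$ in expectation. If $j<J$, the blocks in $U$ contribute nothing else. If $j=J$, their remaining marks are independent of the conditioning and contribute at most $6kq$. This proves (3.2).

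Fix $i$ and $h$. Let $\Pi_k$ be the sum of $\ell_h(i_1)\cdots\ell_h(i_k)$ over all ordered $k$-tuples of distinct items in $S'\setminus\{i\}$. Applying (3.2) repeatedly gives
$$\mathbb E[\Pi_k\mid i\in S']\le k!\,(q\Gamma)^k.\tag{3.3}$$

*Alteration.* Discard $i\in S'$ if, for some $h$, one of the following holds:

1. The item $i$ and at least $W$ other items of $S'$ are large for $h$.
2. The items of $S'\setminus\{i\}$ that are not large for $h$ have load at least $1/z$.

The remaining set is safe, because $1/z+1/T\le1/(W+1)$.

Condition on $i\in S'$. The first event implies $\Pi_W\ge W!\,T^{-W}$. By (3.3) and Markov's inequality, it has probability at most $(Tq\Gamma)^W=(4m_j)^{-W}$. It can occur for at most $m_j^W$ constraints.

The second event implies $\Pi_z\ge(1/z-z/T)^z=(2z)^{-z}$. Its probability is therefore at most
$$z!\,(2zq\Gamma)^z\le(Tq\Gamma)^z=(4m_j)^{-z}\le\frac1{4M}.$$
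By a union bound, $i$ is discarded with probability at most $1/2$.

Thus class $j$ yields expected profit at least $\frac q4\,p(\mathsf{OPT}^+\cap C_j)$. The loss $4/q=O(W^3Km_j)$ is $O(W^3\rho\,2^{-j/2})$ for $j<J$ and $O(W^3\rho)$ for $j=J$. We return the best of these solutions and the best single item. The ratio is at most the sum of all losses, which is $O(W^3\rho)$. Since $K\le10\sqrt\rho$, the running time is $N^{O(W)}$. ∎

**3.3 Rounding with Augmentation**

*Proof of Theorem 1.2.* We may assume that $d\le\lceil\log M\rceil$, since larger values change the claimed augmentation only by a constant factor. Put
$$\tau=\min\Big\{M,\Big\lceil\frac{\log N}{\log\log N}\Big\rceil\Big\},\qquad\kappa=3d,\qquad\lambda=\max\Big\{1,\Big\lceil\frac{\log(M/\tau)}\kappa\Big\rceil\Big\}.$$
Then $K\le5(M/\tau)^{1/d}$, and the tree has $M^{O(1)}$ leaves. If $\tau<M$, then $\log\log N=O(\log M)$. Hence in all cases
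$$\kappa K=O\big((1+M/\log N)^{1/d}\log^2M\big).\tag{3.4}$$

Fix a decomposition of $\mathsf{OPT}^+$ of depth $\kappa\lambda$ for the weights $\sum_h\ell_h$. Each leaf set has at most one item or has total load at most $\tau$.

Assign the constraints independently and uniformly to $\tau$ buckets. For a leaf set of total load at most $\tau$, its load $Y$ in one bucket is a sum of independent $[0,1]$-valued variables with $\mathbb E[Y]\le1$. Therefore $\mathbb E[2^Y]\le e$. By Markov's inequality and a union bound, there is an $R=O(\log M)$ such that all these bucket loads are at most $R$ with probability at least $1-\varepsilon$.

Let $w_k$ be the load in bucket $k$ divided by $R$, and apply Lemma 3.1. This takes time $N^{O(d)}$. It gives $\mathbb E[p(S)]\ge(1-\varepsilon)\mathsf{opt}^+$, and every block has load at most $6R$ on each constraint.

Fix the buckets and a constraint $h$. Write $X=\ell_h(S)$, $X_v=\ell_h(S_v)$, and $\Gamma=6R+\kappa K$. Given the contents of any $j\ge1$ blocks, the expectation of $X$ is at most $j\Gamma$. Thus
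$$\mathbb E[p(S)X^j]=\sum_{v_0,\dots,v_{j-1}}\mathbb E\big[p(S_{v_0})X_{v_1}\cdots X_{v_{j-1}}X\big]\le j\Gamma\,\mathbb E[p(S)X^{j-1}].$$
For $z=\lceil\log(M/\varepsilon)\rceil$ we obtain $\mathbb E[p(S)X^z]\le(z\Gamma)^z\,\mathbb E[p(S)]$. So the outcomes with $X>2z\Gamma$ account for at most a fraction $2^{-z}\le\varepsilon/M$ of the expected profit.

We return $S$ if all loads are at most $2z\Gamma$, and the empty set otherwise. The expected profit is at least $(1-\varepsilon)^2\mathsf{opt}^+$. Rescaling $\varepsilon$ and using (3.4) proves the theorem. ∎

## 4 Hardness of approximation

We use the same hypothesis as [1], which goes back to [8, 13].

*Conjecture 4.1 (Randomized Gap-ETH).* There are constants $\gamma,\delta\in(0,1)$ and $C$ such that the following problem has no randomized algorithm with error probability at most $1/3$ and running time $O(2^{\delta\nu})$. Given a 3-CNF formula with $\nu$ variables and $m\le C\nu$ clauses, decide whether it is satisfiable or every assignment satisfies fewer than $(1-\gamma)m$ clauses.

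By repeating all clauses and enlarging $C$, we may assume that $m\ge\nu$.

**4.1 The Reduction** The parameters are integers $D\ge1$ and $k\ge2$, and a field $\mathbb F$ whose size $G$ is a power of two. We write a truth assignment as a $D\times Z$ matrix over $\mathbb F$, with $\log G$ variables per entry and $Z=\lceil\nu/(D\log G)\rceil$.

A *query* $\psi$ is a sequence of $k$ clauses, so there are $Q=m^k$ queries. Let $A(\psi)$ be the set of at most $3k$ columns that contain a variable of $\psi$. An *answer* to $\psi$ specifies values $g_{l,a}\in\mathbb F$, for all rows $l$ and all $a\in A(\psi)$, that satisfy the $k$ clauses. Let $Q_a$ be the number of queries with $a\in A(\psi)$. Then $\sum_aQ_a\le3kQ$.

*The DP.* There is a state $(x_1,\dots,x_l;\sigma)$ for every $0\le l\le D$, all $x_j\in\mathbb F$, and every $\sigma\in\mathbb F^Z$. The root has $l=0$ and $\sigma=0$. For $l<D$, a choice is a vector $u\in\mathbb F^Z$, and its children are
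$$(x_1,\dots,x_l,x_{l+1};\ \sigma+x_{l+1}u)\qquad\text{for all }x_{l+1}\in\mathbb F.$$
A state $(x;\sigma)$ with $x\in\mathbb F^D$ has a single choice, with one child $(x;\sigma;\psi)$ for each query. In that child, one may select an item $(x,\sigma,\psi,g)$, where $g$ is an answer to $\psi$, or select nothing. All profits are 1.

A derivation selects at most one item for each pair $(x,\psi)$. So it selects no item twice and has profit at most $P:=G^DQ$. Let $\mathcal F$ be the family of selected sets, which is downward closed.

*The constraints.* There is a cardinality constraint for every row $l$, column $a$ with $Q_a>0$, prefix $(x_1,\dots,x_{l-1})$, and pair $(f,y)\in\mathbb F^2$. It contains the items $(x,\sigma,\psi,g)$ with this prefix for which
$$a\in A(\psi),\qquad g_{l,a}\ne f,\qquad\sigma_a-\sum_{j>l}x_jg_{j,a}-x_lf=y.\tag{4.1}$$
Its budget is $G^{D-l}Q_a$, which is at least $m^{k-1}\ge\nu$. There are at most $2ZG^{D+1}$ constraints.

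**Lemma 4.2.** *If the formula is satisfiable, then $\mathsf{opt}^+=P$.*

*Proof.* Let $u_1,\dots,u_D$ be the rows of a satisfying assignment. Choose $u_l$ in every state of depth $l-1$, and answer every query by $g_{l,a}=u_{l,a}$. This selects $P$ items.

For these items, (4.1) requires $f\ne u_{l,a}$ and
$$\sum_{j<l}x_ju_{j,a}+x_l(u_{l,a}-f)=y.$$
Thus the constraint determines $x_l$. At most $G^{D-l}$ suffixes and $Q_a$ queries remain, so its budget is respected. ∎

**Lemma 4.3.** *Suppose that every assignment satisfies fewer than $(1-\gamma)m$ clauses. Then every $S\in\mathcal F$ whose loads are all at most $\beta$ satisfies*
$$|S|\le\Big((1-\gamma)^k+\frac{3kD\beta}G\Big)P.$$

*Proof.* Fix a derivation that selects $S$. For each $x\in\mathbb F^D$, the choices on the path to $x$ form an assignment with rows $u_1,\dots,u_D$. The row $u_l$ depends only on $x_1,\dots,x_{l-1}$, and the stored vector is $\sigma=\sum_jx_ju_j$.

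Call an item $(x,\sigma,\psi,g)\in S$ *truthful* if $g$ agrees with this assignment. In that case the assignment satisfies all clauses of $\psi$. Hence at most $(1-\gamma)^kP$ items are truthful.

For any other item, choose a column $a$ that contains an error, and let $l$ be the largest row with $g_{l,a}\ne u_{l,a}$. The item satisfies (4.1) for
$$f=u_{l,a},\qquad y=\sum_{j<l}x_ju_{j,a}.$$
Both values are determined by $l$, $a$, and the prefix $(x_1,\dots,x_{l-1})$. So one constraint for each such triple suffices to cover all untruthful items. These constraints have total budget
$$\sum_{l=1}^D\sum_aG^{l-1}\cdot G^{D-l}Q_a\le\frac{3kD}G\,P.$$
The set $S$ exceeds each of these budgets by a factor of at most $\beta$, which proves the lemma. ∎

**4.2 Choosing the Parameters**

*Proof of Theorem 1.3.* Suppose that an algorithm as in (a) or (b) exists, and let $\alpha\in\{2,\beta\}$ be its ratio. We fix $d$ and let $\nu$ tend to infinity. Put
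$$D=\lfloor d/4\rfloor-1,\qquad N=2^{C_1\lceil\nu/D\rceil},\qquad k=\lceil\ln(4\alpha)/\gamma\rceil,$$
where $C_1$ is a sufficiently large absolute constant. Write $\mu=\mu(N)$. Let $G$ be the largest power of two with $2G^{D+1}\le\mu/\log N$. Then $G\ge\beta^4/4$, and $\beta\to\infty$.

Since $Z\le\log N$, there are at most $\mu$ constraints. We duplicate constraints to obtain exactly $\mu$ of them. For large $\nu$ we have $m\le CD\log N\le\mu$. We also have $G^D\le\mu$ and $G^Z\le2^{\nu/D}G$. Therefore the instance has encoding length
$$2^{O(\nu/D)}\mu^{O(k)}=2^{O(\nu/D+\log\alpha\cdot\log\mu)},$$
where the hidden constants do not depend on $d$. In both cases of the theorem, $\log\alpha\cdot\log\mu\le c\log N$. So for large $C_1$ and small $c$ the length is at most $N$, and we pad it to $N$. For large $d$, all budgets are at least $\nu\ge\log N$.

In the negative case, Lemma 4.3 shows that every possible output has profit at most
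$$\Big(\frac1{4\alpha}+\frac{12kD}{\beta^3}\Big)P<\frac P{2\alpha},$$
because $\alpha\le\beta$ and $k=O(\log\beta)$.

In the satisfiable case, the expected profit is at least $P/\alpha$, and no output has profit above $P$. So the profit is at least $P/(2\alpha)$ with probability at least $1/(2\alpha)$. Repeating the algorithm $O(\alpha)\le O(N)$ times therefore distinguishes the two cases with error probability at most $1/3$.

The total time is $N^{cd+O(1)}=2^{O(c+1/d)\nu}$. For small $c$ and large $d$, this contradicts Conjecture 4.1. ∎

*Proof of Corollary 1.4.* For (a), apply Theorem 1.3(b) to $\min\{\mu(N),\lceil\log^2N\rceil\}$. Choose $d$ so large that $cd$ exceeds the exponent of the assumed algorithm. Since $\beta\to\infty$, this gives a contradiction.

For (b), take $M=\lceil\log^2N\rceil$ and $d=\lfloor W/2\rfloor$. Then $\beta\ge M^{1/W}$, which eventually exceeds every constant multiple of $M^{1/(W+1)}$. The budgets eventually exceed $W$. So Theorem 1.3(b) excludes the running time $O(N^{c\lfloor W/2\rfloor})$. ∎
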